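# Overlap and Bound: Optimal Margins for the Evidence of N-D Shapes from Box Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesize-and-bound algorithm of Rother, Schütz and Vidal bounds the evidence for a shape from summaries of the image on the cells of a partition. This article determines how far such bounds can be improved if the summaries may be taken on any $k$ axis-parallel boxes and the bounds must remain valid for every image. We consider a sharp prior with smooth boundary in fixed dimension $N$, and a finely resolved image of it with salt-and-pepper noise of rate $\eta\le 1/4$.

The best partition leaves a margin of order $k^{-1/(N-1)}$, even without noise. This is optimal in the plane, but for $N\ge3$ overlapping boxes can do much better. For $N=3$ and almost every orientation of the shape, the optimal margin has order $1/k+\sqrt{\eta/k}\,\log(1/\eta)$. For $N\ge4$ it has order $1/k+\sqrt\eta\,k^{-1/(N-1)}$, up to a power of $\log k$ in the first term. For almost every orientation, the same laws give the cost of deciding between two nearby translates by any error-free algorithm that reads box summaries.

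**Keywords:** hypothesize-and-bound · shape priors · integral images · lower bounds · discrete tomography

## 1 Introduction

A person who wants to verify that an object is a ball need not inspect its surface piece by piece. Among all bodies of a given volume, the ball has the smallest moment of inertia about its center. That moment can be estimated from the volumes of the body in thin slabs perpendicular to each axis. Roughly $1/\epsilon$ slabs therefore prove that a body is within $\epsilon$ of a ball, whereas about $1/\epsilon^2$ small cubes are needed to follow its surface. The saving is possible because the slabs overlap.

### 1.1 Hypothesize-and-bound algorithms

A *hypothesize-and-bound* (H&B) algorithm [1] selects the hypothesis with the largest *evidence* without evaluating the evidence exactly. A *bounding mechanism* (BM) encloses the evidence of each hypothesis in an interval, whose length is the *margin*. A *focus of attention mechanism* (FoAM) chooses which interval to shorten next.

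The BM of [1] partitions the domain into boxes and reads a *summary* of the image in each one, in constant time, from integral images. Its cost is measured by the number of boxes. Integral images, however, serve overlapping boxes just as cheaply. We ask what margin $k$ arbitrary boxes can certify, and how much of the advantage seen for the ball survives for other shapes and in noise.

### 1.2 Paper contributions

We treat sharp priors with smooth boundary that are at least as confident as the image. For a finely resolved image with noise rate $\eta\le1/4$, the optimal margins have the following orders.

| Dimension | Partition into $k$ boxes | Any $k$ boxes |
|---|---|---|
| $N=2$ | $1/k$ | $1/k$ |
| $N=3$ | $k^{-1/2}$ | $1/k+\sqrt{\eta/k}\,\log(1/\eta)$ |
| $N\ge4$ | $k^{-1/(N-1)}$ | $1/k+\sqrt\eta\,k^{-1/(N-1)}$ |

The first contribution is the lower bounds in this table. They hold for every smooth shape, for each individual noisy image, and for boxes chosen with full knowledge of that image.

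The second contribution is a BM that attains the last column. It does so within constant factors for every shape in 2D, for every shape in almost every orientation in 3D, and for balls in all dimensions. In the remaining cases its term $1/k$ carries an extra factor $\log^{2N-2}k$.

The third contribution concerns complete algorithms. Separating two 3D poses at distance $d$ in a clean image takes order $d^{-2}$ boxes with partitions, whatever the FoAM. For a shape in general position, order $d^{-1}$ overlapping boxes are necessary and sufficient.

### 1.3 Paper organization

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the lower bounds, Section 5 the new BM, and Section 6 the application to pose estimation. Section 7 concludes. The longer proofs are in the supplementary material (Section 8).

## 2 Prior work

### 2.1 Bounds from box sums

H&B algorithms are developed in [1] and extended to 3D reconstruction in [2]. Successive elimination [3] and winner-update search [4] also discard candidates using block sums. Templates have been approximated by sums of rectangles [5], so that they can be evaluated with integral images [6]. We show that no $L^1$ approximation of the template by $k$ boxes, overlapping or not, has error of smaller order than $k^{-1/(N-1)}$; see (12). Our BM therefore does not approximate the template. Random sampling, as in [7], gives probabilistic guarantees and is outside the scope of our lower bounds.

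### 2.2 Shapes determined by measurements

The argument for the ball is classical. Fishburn, Lagarias, Reeds and Shepp [8] showed that *additive* sets, defined by an inequality $\sum_a\phi_a(x_a)\ge0$, are determined by their projections on the axes. Van Dalen [9] gave stability bounds for two projections. Functions with vanishing line sums, called switching components or ghosts, are the standard obstruction to uniqueness [10]. Both ideas are used here.

Cohen, Dolbeault, Mula and Somacal [11] recover planar $C^2$ shapes from averages on a grid of mesh $h$ with $L^1$ error $O(h^2)$. Their guarantee relies on the regularity of the unknown shape, whereas a BM must be correct for every image. To our knowledge, the optimal margin for overlapping boxes and its dependence on noise have not been determined before.

### 2.3 Mathematical tools

Lemma 3 is a local form of standard hyperbolic cross approximation [12]. Finding empty boxes at many scales goes back to Roth [13]. The fact that a surface in 3D generically agrees to second order with an additive one belongs to the theory of three-webs [14]. We prove the forms of these tools that we need.

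## 3 Definition of the problem

Let $\Omega=[0,1)^N$ with $N\ge2$. A *box* is a product of half-open intervals contained in $\Omega$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $N$ and the prior.

**Definition 1 (Prior, image and evidence).** The prior is a shape $S=\{\phi>0\}$, where $\phi\in C^N(\mathbb R^N)$, the set $\{\phi\ge0\}$ is a nonempty compact subset of $(0,1)^N$, and $\nabla\phi\ne0$ where $\phi=0$. An *image* is a measurable function $f:\Omega\to[-1,1]$. It is *binary* if its values are $\pm1$. The *evidence* is
$$L(S,f)=\int_S f .$$

This is the evidence of [1] up to normalization. Indeed, put $\sigma=2\cdot1_S-1$, and let the image and the prior have logit functions $\delta_1f$ and $\delta_2\sigma$ with $0<\delta_1\le\delta_2$. The evidence of [1] is then
$$-\int_\Omega\log(1+e^{\delta_2\sigma})+\int_\Omega(\delta_1f+\delta_2\sigma)_+=-\log(1+e^{-\delta_2})+\delta_1L(S,f).$$

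We write $\Gamma_r=\{x\in\Omega:|\phi(x)|\le r\}$. On $\Omega$, $|\phi|$ is comparable to the distance from $\partial S$, and $|\Gamma_r|\le Cr$.

**Definition 2 (Summaries and margins).** The *mean-summary* of $f$ in a box $R$ is $Y_R(f)=\int_Rf$. The *margin* of a family $\mathcal R$ of boxes is the length of the interval
$$\{L(S,g):\ g\text{ an image with }Y_R(g)=Y_R(f)\text{ for all }R\in\mathcal R\}.$$
Let $M_k(f)$ be the infimum of the margin over families of at most $k$ boxes.

For a binary image, $Y_R$ determines the whole distribution of values in $R$, and hence also the $m$-summaries of [1]. Our lower bounds compare binary images, so they apply to all these summaries. As in [1], bounds must be valid for all images on the continuous domain.

A single box $Q$ gives
$$\max\{-|Q\cap S|,\;Y_Q-|Q\setminus S|\}\le\int_{Q\cap S}f\le\min\{|Q\cap S|,\;Y_Q+|Q\setminus S|\}.\tag{1}$$
The two bounds differ by at most $2|Q|$. They coincide if $Q$ lies inside or outside $S$.

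**Definition 3 (Noisy copy).** Let $0\le\eta\le1/4$ and let $\rho$ be a power of two. A binary image $f$ is an *$\eta$-noisy copy of $S$ at scale $\rho$* if every dyadic cube $q$ of side $\rho$ satisfies two conditions:

1. Each of the values $\pm1$ occupies a fraction at least $\eta/2$ of $q$.
2. If $q$ does not meet $\partial S$, then $f\neq\sigma$ on a fraction at most $3\eta/2$ of $q$.

The clean image $\sigma$ is a $0$-noisy copy at every scale. Salt-and-pepper noise [1, Experiment 4] flips each voxel independently with probability $\eta$. For fixed $\rho$, the law of large numbers shows that it produces an $\eta$-noisy copy with probability tending to one as the resolution grows.

**Definition 4 (General position).** Put $\Theta=\partial_1\phi\cdots\partial_N\phi$. A point of $\partial S$ is *oblique* if $\Theta\ne0$ there. The shape is in *general position* if $\int_{\partial S}|\Theta|^{-1/2}<\infty$.

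Every shape has an oblique point, for instance a maximizer of $x_1+\dots+x_N$ on its closure. The function $|n_1\cdots n_N|^{-1/2}$ is integrable on the unit sphere. Hence balls are in general position and, by Fubini's theorem, so is almost every rotation of any shape.

Finally, let $\Lambda=\log_2(1/\eta)$ if $N=3$ and $\Lambda=1$ otherwise. Define
$$\kappa=\sqrt\eta\,\Lambda\quad(\kappa=0\text{ if }\eta=0),\qquad \mu_k=\max\{1/k,\ \kappa\,k^{-1/(N-1)}\}.$$

## 4 A theory of ghosts

To prove that a margin is large, we alter the image without altering the summaries that were read. We first construct a real-valued alteration and then convert it into a binary image.

### 4.1 Ghosts along a boundary

**Definition 5 (Ghosts).** A *ghost* of $\mathcal R$ is a bounded function $h$ with $\int_Rh=0$ for all $R\in\mathcal R$.

**Definition 6 (Patches).** Write $x=(x',x_N)$. After reflecting some coordinates, an oblique point has an open rectangular neighborhood $V=V'\times V''\subset\Omega$ in which $\partial S$ is the graph of a $C^2$ function $F:V'\to V''$. We can arrange that $t(x)=x_N-F(x')$ satisfies, on $V$,
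$$S\cap V=\{t<0\},\qquad 1/A\le\partial_at\le A,\qquad|\partial_a\partial_bt|\le A,\qquad |t|/A\le|\phi|\le A|t|$$
for all $a,b$ and some $A\ge1$. A *patch* is the graph of $F$ over a closed cube $D\subset V'$.

**Lemma 1 (Existence of ghosts).** *Fix a patch and $\theta\in(0,1)$. There is $c>0$, depending on both, such that the following holds. Let $|\mathcal R|\le k$, $0\le\eta\le1/4$ and $0<s\le c\mu_k$. Let $\zeta$ be an odd measurable function supported in $[-1,1]$ with $|\zeta|\le1$. Then $\mathcal R$ has a ghost, supported in $V$, of the form*
$$h=\chi(x')\,\zeta(t/s)+h_1 .$$
*Here $0\le\chi\le1$, $\chi=0$ outside $D$, and $\int_D(1-\chi)\le\theta|D|$. Moreover $|h_1|\le\theta\eta$, and $h_1=0$ on $S$.*

The first term exchanges foreground and background in a layer of thickness $s$. Because $\zeta$ is odd, its line sums across a cell of side $w$ are only of order $s^2/w$. A correction of amplitude $s^2/w^2$ cancels them, and the noise can absorb this correction when $s\approx\sqrt\eta\,w$. In 3D the correction can be shared among about $\log(1/\eta)$ different distances from the boundary.

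**Lemma 2 (Realization of ghosts).** *There is a constant $C_*$ such that the following holds. Let $f$ be an $\eta$-noisy copy at scale $\rho$, and let $|\mathcal R|\le k\le1/(C_*\rho)$. There is a family $\mathcal R^*$ of at most $k$ boxes, which is a partition if $\mathcal R$ is, with this property. For every ghost $h$ of $\mathcal R^*$ satisfying*
$$-\tfrac98\le\sigma h\le\tfrac\eta2\ \text{ on }\Omega,\qquad|h|\le\tfrac\eta2\ \text{ on }\Gamma_{C_*k\rho},\tag{2}$$
*there is a binary image $g$ with the same summaries as $f$ on $\mathcal R$, such that for every translate $T\subset\Omega$ of $S$,*
$$\Big|\int_T(g-f-h)\Big|\le Ck\rho .$$

The proofs of both lemmas are in Section 8.

### 4.2 Lower bounds for the margin

**Theorem 1 (Margin of a partition).** *Let $f$ be an $\eta$-noisy copy at scale $\rho\le ck^{-2}$. For every partition of $\Omega$ into at most $k$ boxes, some binary image $g$ has the same summaries as $f$ and satisfies*
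$$L(S,g)\le L(S,f)-ck^{-1/(N-1)}.$$
*Conversely, some such partition has margin at most $Ck^{-1/(N-1)}$ for every image.*

*Proof.* See Section 8. ∎

**Theorem 2 (Margin of arbitrary boxes).** *Let $f$ be an $\eta$-noisy copy at scale $\rho\le ck^{-2}$. For every family of at most $k$ boxes, some binary image $g$ has the same summaries as $f$ and satisfies*
$$L(S,g)\le L(S,f)-c\mu_k .$$

*Proof.* Fix a patch. Apply Lemma 1 to $\mathcal R^*$ with $\theta=1/4$, $s=c\mu_k$ and $\zeta(\tau)=\operatorname{sgn}(\tau)1_{\{1/2\le|\tau|\le1\}}$. The first term of $h$ has sign opposite to $\sigma$ and vanishes where $|\phi|<s/(2A)$. Since $s\ge c/k$, taking $\rho k^2$ small enough ensures (2). Also
$$\int_Sh=-\frac s2\int\chi\le-\frac38|D|s.$$
Lemma 2 now gives the claim, because $Ck\rho$ is a small fraction of $s$. ∎

## 5 Bounding mechanism

### 5.1 Derivation of the bounds

A *box function of size $n$* is a linear combination of at most $n$ indicators of boxes. Let $\Psi$ be a box function. Since $2L=\int f+\int\sigma f$ and $|f|\le1$, every image satisfies
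$$L(S,f)\ \ge\ \underline L:=\tfrac12\Big(\int_\Omega(1+\Psi)f-\|\Psi-\sigma\|_1\Big).\tag{3}$$
The first term is a weighted sum of mean-summaries. The second depends only on the prior.

Put $e=(1-\sigma f)/2\in[0,1]$, the error of the image, and $v=\sigma\Psi-1$, the overshoot of $\Psi$. Substituting $\Psi-\sigma=\sigma v$ and $\sigma f=1-2e$ gives
$$L-\underline L=\int v_-+\int ve,\qquad v_-=\max(-v,0).\tag{4}$$
Thus overshooting costs nothing where the image is correct. Near the boundary we will let $\Psi$ follow the smooth function $\phi/\epsilon$, which is much cheaper to represent than the discontinuous $\sigma$. Farther away we subtract coarser approximations of $\phi/\epsilon$, so that the overshoot does not amplify the noise too much.

### 5.2 Size of the bounds

Call $\phi$ *additive* if it is a sum of functions of one coordinate each.

**Lemma 3 (Local approximation).** *Let $Q$ be a dyadic cube of side $W$ and let $0<p\le W$. There is a box function $\phi_{Q,p}$ supported in $Q$, with $|\phi-\phi_{Q,p}|\le p$ on $Q$, of size at most*
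$$C\frac Wp\Big(1+W\log_2^{2N-2}\frac{2W}p\Big).$$
*If $\phi$ is additive, the size is at most $CW/p$.*

Put $\xi(\epsilon)=1$ if $N=2$, or if $\phi$ is additive, or if $N=3$ and $S$ is in general position. Otherwise put $\xi(\epsilon)=\log_2^{2N-2}(1/\epsilon)$.

**Theorem 3 (Bounds from overlapping boxes).** *Let $0<\epsilon\le1/4$ and $0\le\eta\le1/4$. There is a family of at most*
$$C\Big(\frac{\xi(\epsilon)}\epsilon+\Big(\frac\kappa\epsilon\Big)^{N-1}\Big)$$
*boxes, depending only on $\phi,\epsilon,\eta$, whose mean-summaries give bounds $\underline L\le L(S,f)\le\overline L$ for every image $f$. After precomputation on the prior, evaluating the bounds takes $O(1)$ arithmetic operations per box. Moreover, $\overline L-\underline L\le C\epsilon$ whenever*
$$\int_{Q\setminus\Gamma_\epsilon}e\le2\eta|Q|\quad\text{for all dyadic cubes }Q\text{ of side at least }\epsilon.\tag{5}$$

The proofs are in Section 8. Condition (5) allows nonbinary images and arbitrary errors near the boundary. It holds for every $\eta$-noisy copy at scale $\rho\le c\epsilon$. A wrong value of $\eta$ affects the cost and tightness of the bounds, but never their validity.

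**Corollary 1 (Optimal margin).** *If $k\ge2$ and $f$ is an $\eta$-noisy copy at scale $\rho\le ck^{-2}$, then*
$$c\mu_k\le M_k(f)\le C\big(\mu_k+\xi(1/k)/k\big).$$

*Proof.* The first inequality is Theorem 2. For the second, use Theorem 3 with $\epsilon$ a large constant multiple of $\mu_k+\xi(1/k)/k$, so that at most $k$ boxes are read. If this $\epsilon$ exceeds $1/4$, use $M_k\le2$. ∎

## 6 Application to pose estimation

The conclusion of [1] proposes combining H&B with branch and bound in order to handle very similar hypotheses. The next theorem limits every algorithm based on box summaries, even when there are only two hypotheses.

**Theorem 4 (Cost of discarding a nearby pose).** *Let $T=S+u$ with $0<d=|u|\le c$, and let $f$ be an $\eta$-noisy copy of $S$ at scale $\rho\le d^{2N}$. Then $L(S,f)>L(T,f)$, and the following hold.*

1. *An H&B algorithm that bounds the evidence of $S$ from the summaries of one partition into boxes needs at least $cd^{1-N}$ cells to discard $T$, whatever its FoAM.*
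2. *Suppose $S$ is in general position. An algorithm that accesses the image only through box summaries, and selects a hypothesis of maximal evidence on every binary image, reads at least $c\big(1/d+(\kappa/d)^{N-1}\big)$ summaries of $f$.*
3. *The lower bound of Theorem 3 for $S$ and the upper bound (1) on a partition for $T$ discard $T$ using at most $C\big(\xi(d)/d+(\kappa/d)^{N-1}\big)$ boxes.*

*Proof.* See Section 8. ∎

In 3D and in general position, the optimal cost therefore has order
$$\frac1d+\frac{\eta\log^2(1/\eta)}{d^2},$$
against order at least $1/d^2$ for partitions.

## 7 Conclusions

For smooth sharp priors, partitions are optimal up to constants in the plane, and in every dimension when the noise rate is a fixed positive number. For $N\ge3$ and low noise they lose a polynomial factor, which overlapping boxes recover without giving up the guarantee of correctness.

Several limitations remain. For general shapes with $N\ge4$, and for exceptional orientations with $N=3$, we have not determined whether the logarithmic factor on $1/k$ is needed. The results concern high resolution and fixed dimension, and we have not tested the mechanism experimentally. Diffuse priors, and summaries that record positions inside a box, require a separate analysis.

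## 8 Supplementary material

### 8.1 Proof of Lemma 1 (Existence of ghosts)

In this proof, constants may depend on the patch and on $\theta$.

**Case $\mu_k=1/k$.** Let $\chi$ be the indicator of those $x'\in D$ for which $[F(x')-s,F(x')+s]$ contains no last coordinate of a vertex of a box in $\mathcal R$. There are at most $2k$ such coordinates. Each excludes volume at most $Cs$, since $|\partial_1F|\ge1/A$. Hence $\int_D(1-\chi)\le Cks\le\theta|D|$ for small $c$. Each remaining vertical segment lies inside or outside each box, and $\zeta$ is odd. So $h_1=0$ suffices.

**Case $\mu_k>1/k$.** Put
$$J=\lceil\Lambda/8\rceil,\qquad w=c_1(J/k)^{1/(N-1)},\qquad p_j=2^{-j}w,\qquad W_j=2^jw\quad(1\le j\le J).$$
We choose $c_1$ small first and $c$ afterwards. The constants $C$ below depend on neither.

If $N\ne3$, then $J=1$. If $N=3$, then $k^{-1/2}<\kappa\le C\eta^{1/4}$, so $2^J\le2\eta^{-1/8}\le Ck^{1/4}$. In both cases $W_J\le Cc_1$. Also
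$$s\le(8c/c_1)\sqrt{\eta J}\,w.\tag{6}$$
Since $2^J\sqrt{\eta J}$ is bounded, we may assume $s\le p_J$.

*Step 1: elementary ghosts.* Fix $j$ and write $p=p_j$, $W=W_j$. The grid cubes $P\subset D$ of side $p$ cover all of $D$ except volume $Cp$. For each one choose a $(C/p)$-Lipschitz function $\chi_P$ supported in $P$, with $0\le\chi_P\le1$ and $\int\chi_P\ge(1-\theta/3)|P|$.

Let $z'$ be the center of $P$, let $z=(z',F(z'))$, and put
$$h_P^0=\chi_P(x')\zeta(t/s).$$
On its support, $|x_N-z_N|\le C_0p$ with $C_0=NA+1$.

Set $C_1=A(N+C_0)$ and $b=A(C_1+1)$. For $a<N$, let $I_a=[z_a+bW,z_a+(b+1)W]$, and define the commuting operators
$$(\mathsf E_a\psi)(x)=W^{-1}1_{I_a}(x_a)\int\psi\,dx_a.$$
Put $h_P=\prod_{a<N}(1-\mathsf E_a)h_P^0$. It is supported in
$$G_P=\prod_{a<N}[z_a-p,\,z_a+(b+1)W]\times[z_N-C_0p,\,z_N+C_0p],$$
which lies in $V$ when $c_1$ is small.

The integral of $h_P$ along every axis-parallel line is zero. In direction $a<N$ this is due to the factor $1-\mathsf E_a$, and in direction $N$ to the oddness of $\zeta$.

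Call $P$ *free* if $G_P$ contains no vertex of a box in $\mathcal R$. In that case, for each $R\in\mathcal R$, some side interval of $G_P$ contains neither endpoint of the corresponding interval of $R$. Integrating in that direction first gives $\int_Rh_P=0$.

We use two geometric facts. First, the mean value theorem and $1/A\le\partial_at\le A$ give
$$A^{-1}\max_{a<N}|x_a-z_a|-C_1p\le t(x)\le CW\qquad(x\in G_P).\tag{7}$$
Second, since $|\partial_aF|\ge1/A$:

(∗) If a number $\tau$ and all but one coordinate of $z'$ are fixed, then at most $C$ cubes $P$ satisfy $|F(z')-\tau|\le C_0p$.

*Step 2: most cubes are free.* Suppose a vertex $y$ lies in $G_P$. By (7), $|t(y)|\le CW$ and $|y_a-z_a|\le C(p+|t(y)|)$ for $a<N$. By (∗), the cubes of level $j$ spoiled by $y$ have total volume at most
$$Cp_j\,(p_j+|t(y)|)^{N-2}.$$
For $N\ne3$ there is one level, and this is at most $Cw^{N-1}$. For $N=3$ the sum over all levels is at most
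$$C\sum_jp_j^2+C\sum_{j:\,W_j\ge|t(y)|/C}\frac{|t(y)|\,w^2}{W_j}\le Cw^2.$$
So the total spoiled volume, over all vertices and levels, is at most $Ckw^{N-1}=Cc_1^{N-1}J$. Define
$$h=\frac1J\sum_j\sum_{P\text{ free}}h_P,\qquad\chi=\frac1J\sum_j\sum_{P\text{ free}}\chi_P.$$
Then $h$ is a ghost and $0\le\chi\le1$. For small $c_1$, $\int_D(1-\chi)\le\theta|D|$.

*Step 3: the correction is small.* Consider a line in direction $a<N$ that meets the support of $h_P^0$. Along it, $t$ runs through $[-s,s]$ inside $V$. The function $\omega=\chi_P/\partial_at$, as a function of $t$, is $(C/p)$-Lipschitz. By oddness,
$$\Big|\int h_P^0\,dx_a\Big|=\Big|\int_{-s}^s\zeta(t/s)\,(\omega(t)-\omega(0))\,dt\Big|\le\frac{Cs^2}p.\tag{8}$$
Hence, for each nonempty $Z\subset\{1,\dots,N-1\}$,
$$\Big|\prod_{a\in Z}\mathsf E_a\,h_P^0\Big|\le Cs^2p^{|Z|-2}W^{-|Z|}.\tag{9}$$

At a given point, at most $C(W/p)^{|Z|-1}$ cubes $P$ contribute such a term. Indeed, each coordinate of $z'$ outside $Z$ has $O(1)$ choices, all but one of those in $Z$ have $O(W/p)$ choices, and (∗) restricts the last. Summing (9), the corrections at level $j$ total at most $Cs^2/(pW)=Cs^2/w^2$.

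By (7) and the choice of $b$, these corrections are supported where $W_j\le t\le CW_j$. These regions avoid $S$ and have bounded overlap as $j$ varies. Therefore $h_1=h-\chi\zeta(t/s)$ vanishes on $S$, and (6) gives
$$|h_1|\le\frac{Cs^2}{Jw^2}\le C(c/c_1)^2\eta\le\theta\eta.\qquad∎$$

### 8.2 Proof of Lemma 2 (Realization of ghosts)

On axis $a$, delete each dyadic interval of length $\rho$ whose interior contains the $a$-th coordinate of a vertex. Let $X_a$ be what remains, so that $|X_a|\ge1-2k\rho$. The nondecreasing map
$$\tau_a(x)=|X_a\cap[0,x]|\,/\,|X_a|$$
moves points by at most $4k\rho$. For $R=\prod[l_a,u_a)$, put $R^*=\prod[\tau_a(l_a),\tau_a(u_a))$. These boxes form $\mathcal R^*$.

Call a dyadic cube $q$ of side $\rho$ *good* if it lies in $\prod X_a$. A good cube lies inside or outside each $R\in\mathcal R$. The boxes $q^*$, for good $q$, tile $\Omega$, and $R^*$ is the union of those with $q\subset R$. In particular, partitions go to partitions. For large $C_*$,
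$$|q^*|\le\tfrac{10}9|q|,\qquad\operatorname{diam}(q\cup q^*)\le Ck\rho.\tag{10}$$

Put $m_q=\int_{q^*}h$. We claim that
$$|Y_q(f)+m_q|\le|q|.\tag{11}$$
If $q\cup q^*\subset\Gamma_{C_*k\rho}$, then $|m_q|\le\eta|q|$ by (2) and (10), and $|Y_q(f)|\le(1-\eta)|q|$ by Definition 3.

Otherwise, for large $C_*$, $\phi$ is nonzero and of one sign on $q\cup q^*$. Then
$$\tfrac14|q|\le\sigma Y_q(f)\le(1-\eta)|q|,\qquad-\tfrac54|q|\le\sigma m_q\le\eta|q|,$$
and (11) follows again.

By (11), we can choose a binary $g$ on each good cube with $Y_q(g)=Y_q(f)+m_q$. Put $g=f$ elsewhere. Then $Y_R(g)-Y_R(f)=\int_{R^*}h=0$ for all $R\in\mathcal R$. Finally,
$$\int_T(g-f-h)=\sum_{q\text{ good}}\Big(\int_{T\cap q}(g-f)-\int_{T\cap q^*}h\Big).$$
A term vanishes unless $q\cup q^*$ lies within distance $Ck\rho$ of $\partial T$. The remaining terms total at most $Ck\rho$. ∎

### 8.3 Proof of Theorem 1 (Margin of a partition)

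First, every box function $\psi$ of size $k$ satisfies
$$\|\psi-1_S\|_1\ge ck^{-1/(N-1)}.\tag{12}$$
To see this, apply Lemma 1 to the boxes of $\psi$ with $\eta=1/4$, and with $\theta,\zeta,s$ as in the proof of Theorem 2. The ghost satisfies $|h|\le2$, $\int\psi h=0$ and $\int_Sh\le-ck^{-1/(N-1)}$, which proves (12).

Now let $\mathcal R$ be a partition, and put $r=c'k^{-1/(N-1)}$. For $R\in\mathcal R^*$, define
$$I_R=(R\cap S)\setminus\Gamma_r,\qquad O_R=(R\setminus S)\setminus\Gamma_r,\qquad m_R=\min(|I_R|,|O_R|).$$
Let $U$ be the union of the cells with $|I_R|>|O_R|$. Then $|U\triangle S|\le\sum m_R+|\Gamma_r|$. For small $c'$, (12) gives $\sum m_R\ge ck^{-1/(N-1)}$. The function
$$h=\sum_{m_R>0}m_R\Big(\frac{1_{O_R}}{|O_R|}-\frac{1_{I_R}}{|I_R|}\Big)$$
is a ghost of $\mathcal R^*$ with $\int_Sh=-\sum m_R$. It satisfies (2) when $\rho k^2$ is small. Lemma 2 yields the required image.

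For the converse, recursively split the dyadic cubes that meet $\partial S$, down to side $w$. This produces at most $Cw^{1-N}$ cells. The cells on which (1) is not exact have total volume at most $Cw$. Take $w$ of order $k^{-1/(N-1)}$. ∎

### 8.4 Proof of Lemma 3 (Local approximation)

Let $E_j^a$ average in $x_a$ over the $2^j$ equal subintervals of the side of $Q$. Put $D_0^a=E_0^a$ and $D_j^a=E_j^a-E_{j-1}^a$. For a multi-index $\mathbf j$ with sum $|\mathbf j|$ and with $\nu$ nonzero entries, put $D_{\mathbf j}=\prod_aD^a_{j_a}$.

The function $D_{\mathbf j}\phi$ has size $2^{|\mathbf j|}$. It is an average of mixed differences in $\nu$ distinct directions, so
$$\|D_{\mathbf j}\phi\|_\infty\le CW^\nu2^{-|\mathbf j|}.$$
The sum of all these functions converges uniformly to $\phi$ on $Q$.

Keep the terms with $\nu\le1$ and $|\mathbf j|\le n_1$, and those with $\nu\ge2$ and $|\mathbf j|\le n_2$. The two tails are at most $CW2^{-n_1}$ and $CW^22^{-n_2}(1+n_2)^{N-1}$. Choose the least $n_1,n_2\ge0$ that make each of these at most $p/2$.

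The first group has size at most $CW/p$. The second group vanishes if $\phi$ is additive or $n_2=0$. Otherwise, minimality gives $n_2\le C\log_2(2W/p)$ and $2^{n_2}\le Cn_2^{N-1}W^2/p$, and the group has size at most $C2^{n_2}n_2^{N-1}$. ∎

### 8.5 Proof of Theorem 3 (Bounds from overlapping boxes)

For $N=2$, the partition in Section 8.3 suffices. Let $N\ge3$. Steps 1–3 use only the bounds
$$\|\phi\|_{C^N(\Omega)}\le C,\qquad|\Gamma_r|\le Cr\quad(r>0).\tag{13}$$
Steps 4–5 remove the logarithmic factor in 3D.

*Step 1: construction.* We may raise $\eta$ to at least $\epsilon^{4/3}$ if $N=3$, and to at least $\epsilon^2$ if $N\ge4$. This weakens (5) and adds at most $C/\epsilon$ to the allowed size.

Let $w$ be the least power of two that is at least $\epsilon/\sqrt{\eta\Lambda}$. Then
$$\epsilon\le w\le1,\qquad\eta\Lambda w^2\le4\epsilon^2,\qquad\Lambda w^{1-N}\le(\kappa/\epsilon)^{N-1}.\tag{14}$$

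Call a dyadic cube *active* if it meets $\Gamma_\epsilon$. Starting from $\Omega$, split active cubes down to side $w$, and call the resulting cells *leaves*. For $W\ge w$, the active cubes of side $W$ and the leaves of side $W$ all lie in $\Gamma_{CW}$. So there are at most $CW^{1-N}$ of them. On an inactive leaf $Q$, $\sigma$ is a constant $\sigma_Q$.

Put $\gamma=1$ if $N=3$ and $\gamma=3/2$ otherwise. Define $p_W=w(w/W)^\gamma$, and let $W_0$ be the largest dyadic $W\in[w,1]$ with $p_W\ge\epsilon$. Sums over $W$ below run over dyadic $W\in[w,W_0]$.

For $N=3$ there are at most $2\Lambda$ such values, since $W_0/w\le w/\epsilon\le2/\sqrt\eta$. For $N\ge4$ the following sums are geometric. In both cases,
$$\sum_W(w/W)^{\gamma-1}\le C\Lambda,\qquad\sum_W(w/W)^{N-2-\gamma}\le C\Lambda.\tag{15}$$

Let $U$ be the union of the active cubes $Q$ of side $W_0$, and let $\psi$ be the sum of their approximants $\phi_{Q,\epsilon}$. Call an inactive leaf *inner* if it lies in $U$, and *outer* otherwise. Writing $W$ for the side of $Q$, define
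$$\Psi=\frac\psi\epsilon+\sum_{Q\text{ inner}}\Big(\sigma_Q\Big(1+\frac{2p_W}\epsilon\Big)1_Q-\frac{\phi_{Q,p_W}}\epsilon\Big)+\sum_{Q\text{ outer}}\sigma_Q1_Q.\tag{16}$$
Take $\underline L$ from (3). Take $\overline L$ to be the sum of the upper bounds (1) over all leaves. Both are valid for every image.

*Step 2: the margin.* The overshoot $v$ has the following properties.

- On outer leaves, $v=0$.
- On inner leaves, $0\le v\le4p_W/\epsilon$, because $|\psi-\phi_{Q,p_W}|\le\epsilon+p_W\le2p_W$.
- On active leaves,
$$c|\phi|/\epsilon-C\le v\le C|\phi|/\epsilon+C.\tag{17}$$

By (17), $v_-$ is bounded and supported in $\Gamma_{C\epsilon}$. Also $v\le C$ on $\Gamma_\epsilon$, and $v\le Cw/\epsilon=Cp_w/\epsilon$ on active leaves. The leaves of side $W$ have total volume at most $CW$. Hence (4), (5), (14) and (15) give
$$L-\underline L\le C\epsilon+\frac{C\eta}\epsilon\sum_WWp_W\le C\epsilon+\frac{C\eta\Lambda w^2}\epsilon\le C\epsilon.$$

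The upper bound is exact on inactive leaves. On an active leaf its excess is at most $2\int_Qe$. Thus $\overline L-L\le C(\epsilon+\eta w)\le C\epsilon$.

*Step 3: the size.* There are at most $Cw^{1-N}$ leaves. By Lemma 3, the approximants on inner leaves have total size at most
$$C\sum_W\Big(\frac{W^{2-N}}{p_W}+\frac{W^{3-N}}{p_W}\log_2^{2N-2}\frac{2W}{p_W}\Big).\tag{18}$$
By (15), the first terms sum to at most $C\Lambda w^{1-N}$. The second terms are absent for additive $\phi$. Otherwise:

- For $N=3$, they sum to at most $C\epsilon^{-1}\log_2^4(1/\epsilon)$, since the $p_W$ decrease geometrically and are at least $\epsilon$.
- For $N\ge4$, they sum to at most $Cw^{1-N}\sum_W(w/W)^{1/2}(1+\log_2(W/w))^{2N-2}\le Cw^{1-N}$.

If $W_0<1$, then $\epsilon\le p_{W_0}<2^\gamma\epsilon$, so the size of $\psi$ is bounded by a constant times the term $W=W_0$ of (18). If $W_0=1$, Lemma 3 bounds it by $C\epsilon^{-1}\log_2^{2N-2}(1/\epsilon)$, or by $C/\epsilon$ for additive $\phi$. With (14), this proves the theorem except for the improvement in 3D.

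*Step 4: 3D, away from degenerate points.* Let $N=3$ and denote derivatives of $\phi$ by subscripts. Assume (13). Assume also that a vector field $\ell$ on $\Omega$, with supremum and Lipschitz constant at most $C$, satisfies
$$\phi_{ab}+\ell_a\phi_b+\ell_b\phi_a=0\qquad(a\ne b).\tag{19}$$
We show that $C(1/\epsilon+\kappa^2/\epsilon^2)$ boxes suffice.

For each active cube $Q$ of side $W\ge w$ and center $z_Q$, define an affine function $\beta_Q$ with gradient $\ell(z_Q)$. Normalize these functions by $\beta_\Omega(z_\Omega)=0$ and by $\beta_Q(z_Q)=\beta_{\hat Q}(z_Q)$, where $\hat Q$ is the parent of $Q$. Then $|\beta_Q-\beta_{\hat Q}|\le CW^2$ on $Q$. Summing over ancestors gives $|\beta_Q|\le C$ on $Q$.

By (19), the mixed second derivatives of $e^{\beta_Q}\phi$ at $z_Q$ equal $e^{\beta_Q}\ell_a\ell_b\phi$. They are $O(W)$ because $Q$ is active. Let $\alpha_Q$ be the quadratic Taylor polynomial of $e^{\beta_Q}\phi$ at $z_Q$ with its mixed terms deleted. It is additive and $C$-Lipschitz on $Q$. Since $|\phi|\le CW$ on $Q$,
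$$|\alpha_Q-e^{\beta_Q}\phi|\le CW^3,\qquad|\alpha_Q-\alpha_{\hat Q}|\le CW^3\qquad\text{on }Q.\tag{20}$$
A quadratic polynomial bounded by $CW^3$ on $Q$ has gradient at most $CW^2$ there. So $\alpha_Q-\alpha_{\hat Q}$ is additive and $CW^2$-Lipschitz on $Q$.

On each leaf in $U$, define $\tilde\phi=\alpha_Q$, where $Q$ is the smallest active cube containing that leaf. Repeat construction (16) with approximants of $\tilde\phi$ in place of those of $\phi$. The estimate on inner leaves is unchanged. On active leaves, (17) follows from (20), because $\eta\ge\epsilon^{4/3}$ gives $w^3\le8\epsilon$. Hence Step 2 still applies.

It remains to count boxes. An additive $\delta$-Lipschitz function on a cube of side $W$ can be approximated within $p$ using $C(1+\delta W/p)$ slabs. Since $\tilde\phi$ is additive on each leaf, the inner leaves cost at most $C\Lambda w^{-2}$ in total. To construct $\psi$, use the following telescoping sum over active cubes:
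$$\tilde\phi=\sum_{\text{side}(Q)=W_0}\alpha_Q1_Q+\sum_{w\le\text{side}(Q)<W_0}(\alpha_Q-\alpha_{\hat Q})1_Q.$$

Approximate the first sum within $\epsilon/2$. This costs at most $C/(W_0\epsilon)\le C(1/\epsilon+w^{-2})$, since either $W_0=1$ or $w^2/W_0<2\epsilon$.

Approximate each term of side $W$ in the second sum within $\epsilon\sqrt W/8$. At any point these errors total less than $\epsilon/2$. Their cost is at most
$$C\sum_WW^{-2}\Big(1+\frac{W^{5/2}}\epsilon\Big)\le C\Big(w^{-2}+\frac1\epsilon\Big).$$
Together with (14), this proves the claim.

*Step 5: 3D, in general position.* Where $\Theta\ne0$, system (19) is solved by
$$\ell_1=\frac{\phi_1\phi_{23}-\phi_2\phi_{13}-\phi_3\phi_{12}}{2\phi_2\phi_3}$$
and its cyclic permutations. Thus $\ell$ is a Lipschitz field divided by $\Theta$. On a cube of side $W$ where $|\Theta|\ge W$, it is bounded by $C/W$ and is $(C/W^2)$-Lipschitz.

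Construct a preliminary partition by recursively splitting each dyadic cube $Q$ of side $W$ that satisfies
$$Q\cap\Gamma_\epsilon\ne\emptyset,\qquad W>\epsilon^{2/3},\qquad\inf_Q|\Theta|<W.$$
Within distance $CW$ of each split cube there is a piece of $\partial S$ of area at least $cW^2$ on which $|\Theta|\le CW$. For fixed $W$ these pieces have bounded overlap. Summing over all dyadic $W\le1$,
$$\sum_{Q\text{ split}}W^{3/2}\le C\sum_WW^{-1/2}\operatorname{area}\{x\in\partial S:|\Theta|\le CW\}\le C\int_{\partial S}|\Theta|^{-1/2}\le C.$$
The cells of the partition therefore also satisfy $\sum W^{3/2}\le C$. Each has $W^{3/2}\ge\epsilon/3$, so there are at most $C/\epsilon$ cells.

For a cell $Q$, put $\hat\epsilon=\epsilon W^{-3/2}$. If $Q$ misses $\Gamma_\epsilon$, then (1) is exact. If $\hat\epsilon>1/4$, then (1) has margin at most $2W^3\le8\epsilon W^{3/2}$.

In the remaining case, $Q$ meets $\Gamma_\epsilon$, $W>\epsilon^{2/3}$, and $|\Theta|\ge W$ on $Q$. Rescale $Q$ to the unit cube and divide $\phi$ by $W$. We check the hypotheses of Step 4, with constants independent of $Q$.

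- The rescaled function has bounded $C^3$ norm.
- The volume bound in (13) holds. For small $W$, some partial derivative of $\phi$ is bounded away from zero throughout $Q$. For the finitely many other $W$, it follows from the global bound.
- The rescaled field $W\ell$ is bounded and Lipschitz, and solves (19).
- Condition (5) holds with $\hat\epsilon$ in place of $\epsilon$, since $W\hat\epsilon\ge\epsilon$.

Step 4 now bounds $\int_{Q\cap S}f$ with margin at most $CW^3\hat\epsilon=C\epsilon W^{3/2}$, using at most $C(W^{3/2}/\epsilon+\kappa^2W^3/\epsilon^2)$ boxes. Summing over the cells completes the proof. ∎

### 8.6 Proof of Theorem 4 (Cost of discarding a nearby pose)

Every point of $S\triangle T$ is within $d$ of $\partial S$, so $|S\triangle T|\le Cd$. Also $|S\triangle T|\ge cd$. Indeed, $S$ contains a ball, and a line parallel to $u$ that meets this ball in length at least $d$ meets $S\setminus T$ in length at least $d$.

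Up to volume $C\rho$, the set $S\triangle T$ is a union of dyadic cubes of side $\rho$ that avoid $\partial S$. On each of these, $\sigma f$ has average at least $1/4$. Hence
$$cd\le L(S,f)-L(T,f)=\int_{S\triangle T}\sigma f\le|S\triangle T|\le Cd.\tag{21}$$

*Part 1.* Suppose the partition has $k\le c_2d^{1-N}$ cells. For small $d$ we have $\rho\le ck^{-2}$, so Theorem 1 applies. Any valid lower bound for $S$ is then at most $L(S,f)-ck^{-1/(N-1)}$. For small $c_2$, (21) shows that this is less than $L(T,f)$. So $T$ cannot be discarded.

*Part 2.* Let $0<\theta\le1/10$ be a small constant. Almost every point of $\partial S$ is oblique. We can therefore choose finitely many disjoint patches, with bases $D_i$ and functions $t_i$, whose relative interiors cover $\partial S$ except for a compact set $\Sigma$ of area less than $\theta$.

Put $s=A'd$, with $A'$ so large that $|t_i|<s$ within distance $d$ of the $i$-th patch. For small $d$, the layers
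$$B_i=\{x\in V_i:\ x'\in D_i,\ |t_i|\le s\}$$
are disjoint. A point of $S\triangle T$ outside all layers has its nearest boundary point within $O(d)$ of $\Sigma$. In normal coordinates about $\partial S$, such points have total volume at most $3\theta d$ once $d$ is small.

Suppose the algorithm, run on $f$, reads a family $\mathcal R$ of at most $k$ boxes, where $1\le k\le c_2(1/d+(\kappa/d)^{N-1})$. Apply Lemma 1 to $\mathcal R^*$ on each patch, with a parameter $\theta'$ and with $\zeta(\tau)=\operatorname{sgn}(\tau)1_{\{\theta'\le|\tau|\le1\}}$. Let $h$ be $11/10$ times the sum of these ghosts. Choose $\theta'$ so small that the corrections in $h$ total at most $\theta\eta$ and that
$$\sum_i\int_{B_i}\big(1-\chi_i\,|\zeta(t_i/s)|\big)\le4\theta's\sum_i|D_i|\le\theta d.$$
The requirement $s\le c\mu_k$ of Lemma 1 holds if $c_2$ is then chosen small enough.

We have $-9/8\le\sigma h\le\eta/10$, and the main terms vanish on a layer $\Gamma_{cd}$. Since $k\rho=O(d^{N+1})$, condition (2) holds for small $d$. Moreover,
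$$\int_{S\triangle T}\sigma h\le-\tfrac{11}{10}\big(|S\triangle T|-4\theta d\big)+\theta|S\triangle T|.$$
Apply Lemma 2 to both $S$ and $T$, and use (21). We obtain a binary image $g$ with the same summaries as $f$ and
$$L(S,g)-L(T,g)\le-\big(\tfrac1{10}-\theta\big)|S\triangle T|+5\theta d+Ck\rho.$$
This is negative if $\theta$ and then $d$ are small enough. The algorithm behaves identically on $f$ and $g$, so it errs on one of them.

*Part 3.* Put $\epsilon=c_3d$. Theorem 3 gives a lower bound for $S$ within $C\epsilon$ of $L(S,f)$.

For $T$, split the dyadic cubes that meet $\partial T$ down to side $w'$, the largest power of two not exceeding $\min\{c_3,\epsilon/\eta\}$. (For $\eta=0$ the minimum is $c_3$.) Then $w'\ge\epsilon$. For fixed $c_3$ there are $O(1+(\eta/d)^{N-1})$ cells, which is within the stated size because $\eta\le\kappa$.

The upper bound (1) for $T$ is exact on cells that miss $\partial T$. On any other cell $Q$, its excess is
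$$\min\Big\{\int_{Q\cap T}(1-f),\int_{Q\setminus T}(1+f)\Big\}\le2\min\big\{|Q\cap T\setminus S|,\ |Q\cap S\setminus T|\big\}+2\int_Qe.$$
By (5), the last terms sum to at most $C(\epsilon+\eta w')\le C\epsilon$.

If the minimum on the right is positive, then $\phi-\phi(\cdot-u)$ changes sign in $Q$. This function is $Cd$-Lipschitz, so its absolute value is at most $Cdw'$ on $Q$. On $S\triangle T$, that absolute value is at least $|\phi|$. Thus $Q\cap(S\triangle T)\subset\Gamma_{Cdw'}$, and the minima sum to at most $Cdw'\le Cc_3d$.

The two bounds together lose at most $Cc_3d$, with $C$ independent of $c_3$. For small $c_3$ this is less than the gap in (21), and $T$ is discarded. ∎
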